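# Branching Explorer: optimal restart distributions need heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for policy gradient methods degrade with the *mismatch coefficient*, the largest ratio between the visitation distribution of a policy and the restart distribution. Miani, Parton and Romito proposed Curious Explorer to simulate a good restart distribution from a single initial state, and left open the problem of bounding the mismatch of its output. We show that what any such method can achieve depends on the tail of the number of actions it spends on one restart.

Consider MDPs with $S$ states, $A$ actions and discount factor $\gamma$. If the cost of a restart is uniformly integrable, then worst-case mismatch times mean cost is at least $(\gamma A)^{S-1}/(1-\gamma)$. This holds even on MDPs that admit a mismatch close to $1$, and it is tight up to a constant for long horizons. A finite training phase does not help, so the mismatch of Curious Explorer can be exponential in $S$ whenever $\gamma A>1$.

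If only the mean cost is constrained, the obstruction disappears. We construct *Branching Explorer*, which in every MDP comes within a factor $1+\epsilon$ of the smallest mismatch of any distribution over states. It makes no reachability assumption and discards no state as negligible. Its expected number of episodes is polynomial in $S$, $A$ and $1/\epsilon$, uniformly in $\gamma$ and in the transition probabilities. Its stopping rule is a critical branching process driven by the rare transitions of the environment.

## 1 Introduction

Kakade and Langford [KL02] showed that local policy improvement gives global guarantees when trajectories restart from a distribution $\mu$ that covers an optimal policy. The quality of the cover is measured by the mismatch coefficient. It has since appeared in many analyses of policy gradient methods, for instance in [AKLM21] and, for `REINFORCE`, in [ZKOB21].

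Often the environment can only be reset to one state $s_0$. Miani, Parton and Romito [MPR21] proposed to *simulate* the missing restarts, by walking from $s_0$ for a random time and handing the final state to the optimizer. Their Curious Explorer (CE) learns the policies used for this walk. For the policy $\pi$ returned by `REINFORCE` after $i$ episodes started from the resulting $\mu$, their Theorem 3 states that with probability $1-\delta$
$$
V_{\pi^*}(s_0)-V_\pi(s_0)\le c\,\frac{S^2A^2}{(1-\gamma)^2}\,\frac{\log(i/\delta)^{5/2}}{i^{1/6}}\,\Big\|\frac{d^{\pi^*}_{s_0}}{\mu}\Big\|_\infty^2. \tag{1}
$$
They note that the last factor is only known to be finite, and propose to bound it as the next step.

The difficulty is that this factor is a maximum over *all* states. A state that the best policy reaches with probability $10^{-100}$ counts as much as any other. The literature on exploration either assumes that there are no such states, or weakens the notion of coverage so as to ignore them. We ask whether that concession is necessary.

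## 2 Original contribution

Our first result is a lower bound for every method of simulating restarts. If the cost of a restart has tails lighter than $1/t$, then mismatch times mean cost grows like $(\gamma A)^{S-1}$ (Theorem 1). A matching upper bound is attained by a procedure that learns nothing. An arbitrarily long training phase does not remove this growth (Theorem 2). In particular, no polynomial bound on the last factor of (1) holds for CE, whatever its thresholds, its number of rounds and its sample-based optimizer.

Our second result shows that the tail condition is the only obstacle. We give a procedure with polynomial expected cost that visits each state about as often as the best policy for that state does, however rarely that is (Theorem 3). From it we obtain restarts with mismatch at most $(1+\epsilon)\mathfrak e$, where $\mathfrak e\le S$ is the *exploitative factor* of [MPR21] (Theorem 4). No distribution has mismatch below $\mathfrak e$, even if the MDP is known and the agent can be placed in any state.

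Thus the separation between exploration and optimization proposed in [MPR21] can be realized with the optimal coefficient. The cost of a restart must then have a worst-case tail of order exactly $1/t$.

## 3 Related Work

The policy covers of [DKJ+19, MHKL20] reach every state with probability comparable to the best possible. Their cost grows with the inverse of the smallest such probability. The cost of Branching Explorer (BE) does not depend on it.

Reward-free exploration [JKSY20, Theorem 3.3] gives the closest guarantee to ours. With a finite horizon $H$, it obtains a state-action mismatch of $2SAH$ on the states reachable with probability at least $\delta$, at a cost that grows like $1/\delta$. Later work with function approximation also removes reachability assumptions by truncating or smoothing the coverage condition [MFR23, AFK24]. BE reaches the endpoint $\delta=0$, with the optimal coefficient for each instance. Theorem 2 explains why methods that learn a cover and then sample from it cannot do so. We know of no earlier polynomial bound on both cost and untruncated mismatch that holds in all MDPs.

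PC-PG [AHKS20] obtains polynomial guarantees without a coverage assumption by adding exploration bonuses to the optimizer. ROLLIN [LZML23] bounds the mismatch of a recursion similar to that of CE, given a curriculum of nearby tasks and a uniform initial distribution. BE leaves the optimizer unchanged and starts from one state.

Coverability [XFB+23] is the smallest mismatch over all distributions. That paper identifies it with a sum of maximal visitation probabilities, which in our setting is $\mathfrak e$. There the minimizing distribution is a tool of the analysis, while BE simulates a nearly minimizing one.

Horizon-free learning [LWY21, ZJD22] supplies the model estimation that we use. From [ZJD22] we take the idea of declaring individual transitions known, renormalizing the model on them, and using the multiplicative stability of stationary policies. This refines the known states of $\mathrm E^3$ and `R-MAX` [KS02, BT02]. The new part of BE is the rule that decides whether learning continues.

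That rule is related to particle splitting [KH51] and to Bernoulli factories [KO94, Hub17], and its analysis uses the classical linear-fractional generating functions [AN72]. Randomized truncation [RG15] draws a budget in advance. By Theorem 1, a budget with finite mean drawn in advance cannot work here.

Finally, our hard instance is the usual combination lock, in the style of [AKLM21, Section 4.3], placed behind one rare transition. Rare transitions are a familiar obstacle to sample bounds that depend only on the size of the MDP; see [ABM26] for a recent example.

## 4 Background

Let $\mathcal M=(\mathcal S,s_0,\mathcal A,r,\mathcal P)$ be an MDP with $S\ge2$ states and $A\ge 2$ actions. Let $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$.

An *episode* of a policy $\pi$ starts at $s_0$, unless we say otherwise, and ends with probability $1-\gamma$ before each action. It has $\gamma H$ actions on average. The law of its last state is the visitation distribution $d^\pi_{s_0}$. We write $d^\pi_\mu$ when the first state has law $\mu$. Define
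$$
m(s):=\max_\pi d^\pi_{s_0}(s),\qquad h(s):=\max_\pi\mathbb P(\text{an episode of }\pi\text{ visits }s),\qquad \mathfrak e:=\sum_s m(s).
$$
Both maxima are optimal values of discounted control problems. They are therefore attained by deterministic stationary policies, even if history-dependent policies are allowed. We have $m\le h$ and $1\le\mathfrak e\le S$.

The *mismatch* of a distribution $\mu$ is
$$
\operatorname{mis}(\mu):=\max_\pi\Big\|\frac{d^\pi_{s_0}}{\mu}\Big\|_\infty=\max_s\frac{m(s)}{\mu(s)},\qquad\text{with }0/0:=0.
$$
Summing $m(s)\le\operatorname{mis}(\mu)\,\mu(s)$ over $s$ gives
$$
\operatorname{mis}(\mu)\ge\mathfrak e\quad\text{for every }\mu, \tag{2}
$$
with equality for $\mu=m/\mathfrak e$.

A *sampler* is a randomized procedure that knows $\mathcal S,\mathcal A,s_0,\gamma$ but not $\mathcal P$. It starts at $s_0$. At each move it plays an action and observes the result, or resets to $s_0$, or halts. Its *cost* $\tau$ is the number of actions played. Its *restart distribution* $\mu$ is the law of the state in which it halts. Independent calls to a sampler implement a $\mu$-reset model exactly.

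We finally recall CE. It starts from $\mu_{-1}=\delta_{s_0}$ and the uniform policy $\pi_0$. Given thresholds $\beta_n$, it sets
$$
\mathcal D_n=d^{\pi_n}_{\mu_{n-1}},\qquad \mathcal K_n=\Big\{s:\sum_{i\le n}\mathcal D_i(s)\le\beta_n\Big\},\qquad \mu_n=\tfrac12\mathcal D_n+\tfrac12\delta_{s_0}.
$$
It obtains $\pi_{n+1}$ by running an optimizer with reward $\mathbf 1_{\mathcal K_n}$ and restarts from $\mu_n$. After $N$ rounds it outputs the sampler for $\mu_N$ given by unrolling this recursion.

## 5 Results

Appendix A contains the proofs of the four theorems.

### 5.1 The price of light tails

**Theorem 1.** *Fix $S,A,\gamma$ and $\epsilon>0$. Suppose that on every MDP with $\mathfrak e\le1+\epsilon$ a sampler satisfies*
$$
\operatorname{mis}(\mu)\le C,\qquad\mathbb E\tau\le T,\qquad\mathbb P(\tau>t)\le\phi(t)\ \text{ for all }t>0.
$$
*Let $\ell:=\liminf_{t\to\infty}t\phi(t)$. Then*
$$
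\frac{H\gamma^{S-1}}{C}\le\frac{T}{A^{S-1}}+2\sqrt{\ell T}. \tag{3}
$$
*In particular, $\ell=0$ implies $CT\ge H(\gamma A)^{S-1}$.*

*Conversely, there is a sampler with uniformly exponential tails that on every MDP has $\mathbb E\tau\le S+H$ and $\operatorname{mis}(\mu)\le\sum_{k=0}^{S-1}(\gamma A)^k$.*

One can take $\ell=0$ whenever the cost is uniformly integrable over the class of MDPs. This includes any fixed budget, however large, and any uniform bound on a moment of order greater than one. For $H\ge S\ge4$ the upper and lower bounds on $CT$ differ by a factor of at most $6$.

CE learns its sampler before using it. To cover this, define a *trained explorer* as a procedure that interacts with the MDP for an almost surely finite time and then outputs a sampler. We do not charge for the training.

**Theorem 2.** *Suppose that one random variable with finite mean $T$ stochastically dominates the cost, on every MDP, of every sampler that a trained explorer can output. Then for all $\epsilon,\delta\in(0,1)$ there is an MDP with $\mathfrak e\le 1+\epsilon$ on which, with probability at least $1-\delta$ over the training,*
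$$
\Big\|\frac{d^{\pi^*}_{s_0}}{\mu}\Big\|_\infty\ge\frac{\delta H}{2T}(\gamma A)^{S-1}.
$$
*For CE the conclusion holds with right-hand side $\frac\delta2(\gamma A)^{S-1}$. Here $N$ and the thresholds are arbitrary, and the optimizer is any almost surely terminating one that sees only sampled transitions and rewards. CE may be given the exact distributions $\mathcal D_n$.*

### 5.2 The exploration phase

Think of a door that opens with a small unknown probability $q$. We try it once and leave if it stays shut. If it opens, we keep trying until it opens again. The wait has mean $1/q$ but is incurred with probability $q$, so it costs one attempt on average. We can therefore afford to study what lies behind the door on the runs that happen to see it open.

An MDP can hide many doors, one behind another. Losing a constant factor at each of them, in cost or in probability, would give an exponential bound. We avoid this by using the length of each wait as the number of attempts at the next door. These numbers form a critical branching process. Its mean does not grow, and the inverse of its survival probability grows *additively* from door to door.

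We now describe the doors. An *edge* is a triple $(x,a,y)\in\mathcal S\times\mathcal A\times\mathcal S$, so there are $J:=S^2A$ edges. The procedure keeps a record of some of its transitions. An edge becomes *known* when it has been recorded $L$ times. Let $W(x,a,y)$ be the number of recorded transitions from $(x,a)$ at that moment, and let $\mathcal E$ be the set of known edges.

The model $\hat{\mathcal P}(\cdot|x,a)$ is the distribution proportional to $1/W(x,a,y)$ on the known edges out of $(x,a)$. It is $\delta_{s_0}$ if there are none. The model changes only when $\mathcal E$ does.

Let $\pi_{x,a}$ be a deterministic stationary policy that plays $a$ at $x$ and maximizes, in $\hat{\mathcal P}$ and from every starting state, the probability that an episode visits $x$. It is found by discounted planning, with ties broken by a fixed rule.

A *probe* draws $(x,a)$ uniformly and runs an episode of $\pi_{x,a}$ in the true MDP. If it traverses an unknown edge, it stops right after that transition and is called *novel*.

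> **Algorithm 1: Scout**
>
> 1. Set $L:=\lceil768S^2\ln(4J)\rceil$ and $Z_0:=1$. Start with an empty record.
> 2. For $j=1,2,\dots$:
>    - **Branch.** Set $Z_j:=0$ and repeat the following $Z_{j-1}$ times, recording nothing. Make one probe. If it is novel, make further probes up to and including the next novel one, and add the number of these further probes to $Z_j$.
>    - If $Z_j=0$, terminate.
>    - **Learn.** Make probes, recording all their transitions, until a new edge becomes known.

**Theorem 3.** *In every MDP, Scout makes at most $2JL$ probes in expectation, and visits each state $s$ with probability at least $h(s)/(4S^3A^2)$.*

*Consequently, for $\lambda\ge1$, a sequence of $\lceil4\lambda S^3A^2\rceil$ independent runs visits each $s$ with probability at least $1-e^{-\lambda h(s)}$, using $O(\lambda S^7A^3\log(SA))$ episodes in expectation.*

To get a restart distribution, we choose a target and halt when a scout stands on it. Additive estimates of $m$ suffice for choosing the target, because Theorem 3 takes care of the rare states.

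> **Algorithm 2: Branching Explorer $\mathrm{BE}(\epsilon)$**
>
> 1. Set $\theta:=\epsilon/(9S)$, $L':=\lceil768S^2\theta^{-2}\ln(12J/\epsilon)\rceil$ and $n_0:=\lceil24SAJL'/(\theta\epsilon)\rceil$.
> 2. From an empty record, make $n_0$ recorded probes with $L'$ in place of $L$. Let $\hat m$ be the function $m$ of the final model $\hat{\mathcal P}$.
> 3. Draw a target $z$ with probability proportional to $\hat m(z)+2\theta$.
> 4. Reset, and perform $\lceil4S^3A^2/\theta\rceil$ independent runs of Scout. Halt as soon as the current state is $z$.
> 5. If $z$ was not met, reset and halt at $s_0$.

**Theorem 4.** *Let $\epsilon\in(0,1]$. In every MDP and for every $\gamma$, the restart distribution of $\mathrm{BE}(\epsilon)$ satisfies*
$$
\mathfrak e\le\operatorname{mis}(\mu)\le(1+\epsilon)\,\mathfrak e .
$$
*The expected number of episodes is at most $\Lambda=O\big(S^8A^3\epsilon^{-4}\log(SA/\epsilon)\big)$, and $\mathbb E\tau\le H\Lambda$. Moreover, for every policy $\pi$ and state $s$,*
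$$
d^\pi_\mu(s)\le(1+\Lambda)\,m(s). \tag{4}
$$

**Remark 1 (the tail is optimal).** Markov's inequality gives $\mathbb P(\tau>t)\le H\Lambda/t$. In the other direction, (3) shows that every sampler with $CT\le\frac12H(\gamma A)^{S-1}$ has $\ell\ge H^2\gamma^{2S-2}/(16C^2T)>0$.

**Remark 2 (the factor $H$ is necessary).** Let $s_0$ move to an absorbing state $x$ with probability $p$ and otherwise stay put. Then $\mu(x)\le p\,\mathbb E\tau$, while $m(x)/p\to\gamma H$ as $p\to0$. Hence $CT\ge\gamma H$ for every sampler.

**Remark 3 (no mixture of policies does as well).** Let $S$ be a power of two. Let $s_0$ lead with probability $p$ to the root of a complete binary tree, navigated by two actions, with $S/2$ absorbing leaves. All leaves have the same value of $m$, and no policy gives them more than that value in total. So every mixture of the distributions $d^\pi_{s_0}$ has mismatch at least $S/2$. Yet $\mathfrak e\to1$ as $p\to0$.

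### 5.3 The improvement phase

Serve each restart of an optimizer by an independent call to $\mathrm{BE}(1)$. By the Markov property, the optimizer then interacts with an exact $\mu$-reset model. Theorem 4 gives the following.

**Corollary.** *Suppose that an optimizer, given any $\mu$-reset model with $\operatorname{mis}(\mu)\le C$, meets some guarantee using at most $I(C)$ restarts. Then, for every $C\ge2\mathfrak e$ and in particular for $C=2S$, it meets the same guarantee with resets to $s_0$ only. The additional expected cost is at most $H\Lambda I(C)$ actions.*

The argument for (1) in [MPR21] does not use how $\mu$ was produced. With BE, the last factor of (1) is at most $4\mathfrak e^2\le 4S^2$. With CE, it can be of order $(\gamma A)^{2S-2}$.

Some guarantees, such as [ZKOB21, Theorem 6], measure the error under the restart distribution and involve $\|d^{\pi^*}_\mu/\mu\|_\infty$. For these, use $\mu'=\frac12\mu+\frac12\delta_{s_0}$, which is positive on all reachable states. The error at $s_0$ is at most twice the error under $\mu'$, and (4) gives $\|d^\pi_{\mu'}/\mu'\|_\infty\le4(1+\Lambda)\mathfrak e$.

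**Remark 4.** Inequality (4) plays the role of [MPR21, Lemma 2], which asserts $d^\pi_\mu\le m$ when $\mu$ is obtained by concatenating episodes. That lemma fails as stated. If $s_0$ moves deterministically to an absorbing state $x$ and $\mu=d_{s_0}^\pi$, then $d^\pi_\mu(x)=2\gamma-\gamma^2>\gamma=m(x)$. Our theorems use no result of [MPR21].

## 6 Limitations and future work

The mismatch, the tail exponent and the dependence on $H$ in Theorem 4 are optimal, but the polynomial $\Lambda$ is large and surely is not. We leave its true order open. BE shows what is possible in principle, and we have run no experiments.

Theorem 2 shows that (1) cannot be made polynomial by bounding the mismatch of CE. It does not show that `REINFORCE` with CE is slow, since our hard instances have a small optimal value. For a fixed additive accuracy, truncated coverage as in [JKSY20] is enough and is cheaper than BE.

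The distribution $\mu$ of BE is averaged over everything BE learns, and each restart begins from an empty record. Some of this work could be shared between restarts. Theorem 2 shows, however, that no finite amount of shared work removes the heavy tail.

Finally, our analysis uses that there are at most $S^2A$ edges to discover. We do not know whether an analogue holds with function approximation.

## Appendix A: Proofs of Theorems

### A.1 Light tails

Put $D:=S-1$. For $p\in[0,1]$ and $w=(w_0,\dots,w_{D-1})\in\mathcal A^D$, the MDP $\mathcal M_{p,w}$ has states $x_0=s_0,x_1,\dots,x_D$ and the following dynamics.

- At $x_0$, action $w_0$ leads to $x_1$ with probability $p$. In every other case the state remains $x_0$.
- At $x_i$ with $0<i<D$, action $w_i$ leads to $x_{i+1}$ and all other actions lead to $x_0$.
- The state $x_D$ is absorbing and has reward $1$. All other rewards are $0$.

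Call a transition from $x_0$ to $x_1$ an *entry*. To reach $x_D$ one needs an entry and $D-1$ further actions. Hence it is optimal to play $w_i$ at $x_i$, and
$$
d^{\pi^*}_{s_0}(x_D)=m(x_D)=\frac{\gamma^Dp}{1-\gamma+\gamma p}. \tag{5}
$$
Also $m(x_i)\le h(x_i)\le pH$ for $i\ge1$, so $\mathfrak e\le1+DpH$. For $p=0$ the observations do not depend on $w$, and we write $\mathcal M_0$.

**Lemma 1.** *Let $p>0$. Suppose that a sampler has $\mathbb E\tau\le T$ and $\mathbb P(\tau>t)\le\phi(t)$ on $\mathcal M_0$ and on every $\mathcal M_{p,w}$. Let $\mu_w$ be its restart distribution on $\mathcal M_{p,w}$. Then for every $c>0$, with $t=c/p$,*
$$
\frac1{A^D}\sum_w\frac{\mu_w(x_D)}{m(x_D)}\le\frac{1-\gamma+\gamma p}{\gamma^D}\Big(\frac T{A^D}+cT+\frac{t\phi(t)}c\Big). \tag{6}
$$

*Proof.* If the sampler halts at $x_D$, at least one of the following events occurs:

1. $\tau>t$;
2. there are two entries among the first $t$ actions;
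3. there is an entry, and the first one is followed at once by $D-1$ forward moves.

The first event has probability at most $\phi(t)$.

Each action is an entry with conditional probability at most $p$. So some entry occurs with probability at most $pT$. Given the first entry, another occurs within $t$ actions with probability at most $pt$. The second event therefore has probability at most $p^2tT$.

For the third event, fix the internal randomness of the sampler and let $\tau_0$ be its cost on $\mathcal M_0$. Until the first entry it behaves as on $\mathcal M_0$, so that entry is its $i$-th action for some $i\le\tau_0$. Given $i$, the event determines all observations until $x_D$ is reached. It therefore determines actions $i,\dots,i+D-1$, and these must spell $w$.

So for each $i$ at most one $w$ is possible, and for that $w$ the probability is at most $p$. Averaging over $w$ and over the internal randomness bounds the third probability by $pA^{-D}\mathbb E\tau_0\le pTA^{-D}$.

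Add the three bounds and divide by (5). ∎

**Proof of Theorem 1.** If $\ell=\infty$, then (3) is trivial. Otherwise fix $c>0$, and let $t\to\infty$ along a sequence on which $t\phi(t)\to\ell$. Put $p=c/t$. Eventually every $\mathcal M_{p,w}$ has $\mathfrak e\le1+\epsilon$, so Lemma 1 applies and the left side of (6) is at least $1/C$. In the limit,
$$
\frac{H\gamma^D}{C}\le \frac{T}{A^{D}}+cT+\frac{\ell}{c} .
$$
Taking the infimum over $c$ gives (3).

For the converse, let $\Gamma:=\sum_{k=0}^{S-1}(\gamma A)^k$. The sampler draws $K\in\{0,\dots,S-1\}$ with $\mathbb P(K=k)=(\gamma A)^k/\Gamma$, and a uniformly random map $\sigma:\mathcal S\to\mathcal A$. It follows $\sigma$ from $s_0$ and halts at the $(K+1)$-th distinct state, counting $s_0$. Whenever it arrives at a previously visited state, it also halts with probability $1-\gamma$.

At most $S-1$ actions are played on first visits. The number of other actions is dominated by a geometric variable with mean $\gamma H$. This gives the claims on the cost.

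Fix $s$ and a deterministic stationary $\pi$ attaining $h(s)$. Consider a path from $s_0$ that follows $\pi$ and first meets $s$ at its end. Suppose it has $t$ transitions, whose probabilities have product $\omega$, and $k$ distinct states before $s$. It contributes $\gamma^t\omega$ to $h(s)$. The probability that $K=k$ and the sampler follows this path, thus halting at $s$, is
$$
\frac{(\gamma A)^k}{\Gamma}\,A^{-k}\,\gamma^{t-k}\,\omega=\frac{\gamma^t\omega}\Gamma .
$$
Summing over paths gives $\mu(s)\ge h(s)/\Gamma\ge m(s)/\Gamma$. ∎

**Proof of Theorem 2.** Let $\phi$ be the tail function of the dominating variable. Its mean is finite, so $t\phi(t)\to0$. Put $b:=T/(H(\gamma A)^D)$ and $c:=A^{-D}/4$. For all small $p$, the right side of (6) is at most $3b/2$. This bound applies to every sampler the explorer can output.

Train the explorer on $\mathcal M_0$, draw $w$ uniformly and independently, and run the output on $\mathcal M_{p,w}$. By Markov's inequality,
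$$
\mathbb P\big(\mu_w(x_D)/m(x_D)>2b/\delta\big)\le3\delta/4 .
$$
Hence the same bound holds for some fixed $w$.

Training on $\mathcal M_{p,w}$ can be coupled with training on $\mathcal M_0$ so that they agree unless an entry occurs. Let $\tau'$ be the number of training actions on $\mathcal M_0$, which is almost surely finite. The coupling fails with probability at most $\mathbb E\min(1,p\tau')$, which tends to $0$ with $p$. Take $p$ so small that this is at most $\delta/4$ and $DpH\le\epsilon$. Then with probability at least $1-\delta$, the explorer trained on $\mathcal M_{p,w}$ has $d^{\pi^*}_{s_0}(x_D)/\mu(x_D)\ge\delta/(2b)$. This is the first claim.

The sampler of CE concatenates a random number of episodes, and this number is at least $k$ with probability at most $2^{-k}$. Its cost is therefore dominated by a fixed variable with mean $T=\gamma H\le H$.

It remains to check that exact knowledge of $\mathcal D_n$ does not break the coupling. Before the first entry, this knowledge reaches the optimizer only through the rewards $\mathbf 1\{x_0\in\mathcal K_n\}$. On $\mathcal M_0$ we have $x_0\in\mathcal K_n$ exactly when $n+1\le\beta_n$. On $\mathcal M_{p,w}$, a sample from $\mathcal D_i$ takes at most $2H$ actions on average, so $1-2pH\le\mathcal D_i(x_0)\le1$. For small $p$ the same criterion therefore holds for all $n\le N$, and the coupling applies. ∎

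### A.2 Scout and Branching Explorer

We say that two nonnegative numbers *agree within* $\kappa$ if each is at most $\kappa$ times the other. The next lemma is standard; compare the multiplicative stability lemma of [ZJD22].

**Lemma 2.** *Consider two finite absorbing Markov chains with the same $S$ transient states and the same absorbing states. If all their transition probabilities agree within $\kappa$, then all their absorption probabilities agree within $\kappa^{2S}$.*

*Proof.* We use the forest formula [FW12, Chapter 6, Lemma 3.3]. A forest assigns a successor $f(x)$ to each transient state $x$, without creating cycles. Its weight is the product of the $S$ probabilities of the transitions $x\to f(x)$. The probability of absorption at $z$ from $x$ is the total weight of the forests that lead from $x$ to $z$, divided by the total weight of all forests. The numerator and the denominator each change by a factor of at most $\kappa^S$. ∎

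Given the known set $\mathcal E$, let
$$
u(x,a):=\sum_{y:(x,a,y)\notin\mathcal E}\mathcal P(y|x,a).
$$
Let $\bar{\mathcal P}(\cdot|x,a)$ be $\mathcal P(\cdot|x,a)$ conditioned on using a known edge, or $\delta_{s_0}$ if $(x,a)$ has none. In both cases,
$$
(1-u(x,a))\,\bar{\mathcal P}(y|x,a)=\mathcal P(y|x,a)\,\mathbf 1\{(x,a,y)\in\mathcal E\}. \tag{7}
$$

For $0<\eta\le1/(16S)$, put $\kappa:=(1+\eta)/(1-\eta)$. Then $\ln\kappa\le2\eta/(1-\eta)\le32\eta/15$. In particular, $\kappa^{4S}\le e^{8/15}<2$.

**Lemma 3.** *For any threshold $L$, there is an event $G$ with $\mathbb P(G)\ge1-2Je^{-L\eta^2/3}$ on which all entries of $\hat{\mathcal P}$ and $\bar{\mathcal P}$ agree within $\kappa$ at all times.*

*Proof.* Whether a transition is recorded is decided before it is observed. We may therefore draw in advance, for each $(x,a)$, an i.i.d. sequence with law $\mathcal P(\cdot|x,a)$, and read the recorded transitions from it in order.

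For an edge of probability $p>0$, the number $W$ is the position of its $L$-th occurrence in this sequence. It is a sum of $L$ independent geometric variables with mean $1/p$. By [Jan18, Theorems 2.1 and 3.1], both $\mathbb P(pW\ge cL)$ for $c\ge1$ and $\mathbb P(pW\le cL)$ for $c\le1$ are at most $e^{-L(c-1-\ln c)}$. For $c=1\pm\eta$ we have $c-1-\ln c\ge\eta^2/3$.

Let $G$ be the event that $(1-\eta)L\le pW\le(1+\eta)L$ for all edges of positive probability. A union bound gives the stated probability. On $G$, each $L/W$ equals the corresponding $p$ times a factor in $[1/(1+\eta),1/(1-\eta)]$. Normalizing over the known edges out of $(x,a)$ proves the claim. ∎

Let $\operatorname{esc}(\mathcal E)$ be the largest probability, over deterministic stationary policies, that an episode in the true MDP uses an edge outside $\mathcal E$. It does not increase when $\mathcal E$ grows.

**Lemma 4.** *If $\hat{\mathcal P}$ and $\bar{\mathcal P}$ agree within $\kappa$, then a probe is novel with probability $q\ge\operatorname{esc}(\mathcal E)/(2SA)$.*

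*Proof.* Take a transition model $\mathcal Q$, a function $v:\mathcal S\times\mathcal A\to[0,1]$ and a deterministic stationary policy $\pi$. Run an episode of $\pi$ in $\mathcal Q$, and let each use of $(x,a)$ ring an alarm independently with probability $v(x,a)$. Let $F(\mathcal Q,v,\pi)$ be the probability that some alarm rings. It is nondecreasing in $v$.

The number $F(\mathcal Q,v,\pi)$ is an absorption probability of the following chain. From $x$, with $a=\pi(x)$, it moves to "end" with probability $1-\gamma$, to "alarm" with probability $\gamma v(x,a)$, and to $y$ with probability $\gamma(1-v(x,a))\mathcal Q(y|x,a)$.

By (7), $F(\bar{\mathcal P},u,\pi)$ is the probability that a true episode of $\pi$ uses an unknown edge. By Lemma 2, it agrees with $F(\hat{\mathcal P},u,\pi)$ within $\kappa^{2S}$.

Let $u_x$ equal $u$ on $\{x\}\times\mathcal A$ and vanish elsewhere. Let $g^\pi(y)$ be the probability that an episode of $\pi$ in $\hat{\mathcal P}$, started at $y$, visits $x$. With $a=\pi(x)$, summing over the successive visits to $x$ gives
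$$
F(\hat{\mathcal P},u_x,\pi)=\frac{\gamma\,u(x,a)\,g^\pi(s_0)}{1-\gamma(1-u(x,a))\sum_y\hat{\mathcal P}(y|x,a)\,g^\pi(y)} .
$$
This is nondecreasing in each $g^\pi(y)$. Among policies that play $a$ at $x$, it is therefore maximized by $\pi_{x,a}$.

Take a union bound over the state at which an alarm rings, then use this maximality and the monotonicity in $v$:
$$
F(\hat{\mathcal P},u,\pi)\le\sum_xF(\hat{\mathcal P},u_x,\pi)\le\sum_xF(\hat{\mathcal P},u_x,\pi_{x,\pi(x)})\le\sum_{x,a}F(\hat{\mathcal P},u,\pi_{x,a}).
$$
Pass to $\bar{\mathcal P}$ on both sides and maximize over $\pi$. We get
$$
\operatorname{esc}(\mathcal E)\le\kappa^{4S}\sum_{x,a}F(\bar{\mathcal P},u,\pi_{x,a})=\kappa^{4S}SA\,q\le 2SA\,q. \qquad ∎
$$

**Lemma 5.** *Fix $q_1,q_2,\ldots\in[0,1]$. Generate $Z_0=1,Z_1,\dots$ by the Branch rule, where the probes of step $j$ are independent and novel with probability $q_j$. Then each Branch step makes at most $2$ probes in expectation. If $q_1,\dots,q_j>0$, then*
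$$
\mathbb P(Z_j>0)=\frac1{R_j},\qquad\text{where }R_j:=1+\sum_{i\le j}\Big(\frac1{q_i}-1\Big).
$$
*In particular, $1/q_j\le R_j\le\sum_{i\le j}1/q_i$ for $j\ge1$.*

*Proof.* The variable $Z_j$ is a sum of $Z_{j-1}$ independent contributions. If $q_j=0$, they all vanish. Otherwise each is $0$ with probability $1-q_j$, and with probability $q_j$ it is geometric on $\{1,2,\dots\}$ with mean $1/q_j$. So each has mean at most $1$, and $\mathbb EZ_j\le1$. Step $j$ makes exactly $Z_{j-1}+Z_j$ probes, which proves the first claim.

For $q_j>0$, the generating function of one contribution is
$$
f_j(\zeta)=1-q_j+\frac{q_j^2\zeta}{1-(1-q_j)\zeta}.
$$
For $0\le\zeta<1$ it satisfies
$$
\frac1{1-f_j(\zeta)}=\frac1{1-\zeta}+\frac1{q_j}-1 .
$$
Since $\mathbb P(Z_j=0)=f_1\circ\dots\circ f_j(0)$, iterating this identity gives the formula. The bounds on $R_j$ follow from $1/q_i\ge1$. ∎

**Proof of Theorem 3.** Define the *free run* as Scout with the Branch steps and the termination test deleted. Let $q_j$ be the probability that a probe is novel, given the record after $j-1$ Learn steps. The free run ends at the first $j$ with $q_j=0$.

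A novel probe increases the count of exactly one unknown edge. So the free run contains at most $JL$ novel probes, and a Learn step with $q_j>0$ ends almost surely. Each Learn step adds one known edge, so there are at most $J$ of them.

Branch steps do not change the record, and they use only whether their probes are novel. We may therefore generate the whole free run first, including the sequences of Lemma 3. Conditionally on it, $(Z_j)$ is the process of Lemma 5. Scout performs the $j$-th Learn step of the free run exactly when $Z_j>0$. If $q_j=0$, then $Z_j=0$.

*Cost.* There are at most $J+1$ Branch steps, so they make at most $2(J+1)$ probes in expectation. Let $M_j$ be the number of probes in the $j$-th Learn step of the free run. With sums over these steps, Lemma 5 gives
$$
\mathbb E\sum_jM_j\mathbf 1\{Z_j>0\}=\mathbb E\sum_j\frac{M_j}{R_j}\le\mathbb E\sum_jq_jM_j .
$$
The last sum adds, over all probes of the free run, the conditional probability that the probe is novel given the past. Its expectation is the expected number of novel probes, which is at most $JL$. The total is at most $JL+2(J+1)\le2JL$. This bound does not require the model to be accurate.

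*Visits.* The claim is trivial if $s=s_0$ or $h(s)=0$, so assume neither. With $\eta=1/(16S)$, Lemma 3 gives $\mathbb P(G)\ge1/2$.

As long as no known edge ends at $s$, every episode that visits $s$ uses an unknown edge. Thus $\operatorname{esc}(\mathcal E)\ge h(s)$, and on $G$ Lemma 4 gives $q_i\ge h(s)/(2SA)>0$. In particular, on $G$ the free run cannot end before an edge into $s$ is known.

Let $j\le J$ be the first Learn step that makes such an edge known. That step visits $s$, and on $G$
$$
R_j\le\sum_{i\le j}\frac1{q_i}\le\frac{2SAJ}{h(s)} .
$$
Given the free run, Scout performs this step with probability $1/R_j$. So it visits $s$ with probability at least $\frac12\,h(s)/(2SAJ)=h(s)/(4S^3A^2)$.

The statement on repeated runs follows from independence and $2JL=O(S^4A\log(SA))$. ∎

**Proof of Theorem 4.** *Estimation.* We first show that with probability at least $1-\epsilon/3$,
$$
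|\hat m(s)-m(s)|\le\theta\quad\text{for all }s. \tag{8}
$$
Apply Lemma 3 to line 2 of Algorithm 2, with threshold $L'$ and $\eta=\theta/(16S)$. It gives $\mathbb P(G)\ge1-\epsilon/6$.

Let $\mathcal E$ be the final known set, and let $q^{(i)}$ be the conditional probability that the $i$-th probe is novel. On $G$, Lemma 4 and the monotonicity of $\operatorname{esc}$ give $\operatorname{esc}(\mathcal E)\le2SAq^{(i)}$ for every $i\le n_0$. There are at most $JL'$ novel probes, so
$$
n_0\,\mathbb E[\operatorname{esc}(\mathcal E)\mathbf 1_G]\le2SA\,\mathbb E\sum_{i\le n_0}q^{(i)}\le2SAJL' .
$$
By Markov's inequality and the choice of $n_0$, the probability that $G$ holds and $\operatorname{esc}(\mathcal E)>\theta/2$ is at most $\epsilon/6$.

Suppose that $G$ holds and $\operatorname{esc}(\mathcal E)\le\theta/2$, and fix a deterministic stationary $\pi$. By (7), its episodes in $\mathcal P$ and in $\bar{\mathcal P}$ can be coupled to agree until the former uses an unknown edge. Their visitation distributions thus differ by at most $\theta/2$ at each state.

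A visitation distribution is also a vector of absorption probabilities: let each state move to an absorbing copy of itself with probability $1-\gamma$. By Lemma 2, the visitation distributions in $\bar{\mathcal P}$ and $\hat{\mathcal P}$ differ at each state by at most
$$
\kappa^{2S}-1\le e^{4\theta/15}-1\le\theta/2 .
$$
Maximizing over $\pi$ proves (8).

*Mismatch.* Under (8), the target is $s$ with probability at least $(m(s)+\theta)/(\mathfrak e+3S\theta)$. The scouts are independent of lines 2 and 3. By Theorem 3 with $\lambda=1/\theta$, they find the target $s$ with probability at least
$$
1-e^{-m(s)/\theta}\ge\frac{m(s)}{m(s)+\theta}.
$$
Using $3S\theta=\epsilon/3$, $\mathfrak e\ge1$ and $\epsilon\le1$, we conclude that
$$
\mu(s)\ge\Big(1-\frac\epsilon3\Big)\frac{m(s)}{\mathfrak e+\epsilon/3}\ge\frac{m(s)}{(1+\epsilon)\mathfrak e}.
$$
The lower bound on the mismatch is (2).

*Cost.* The expected number of probes is at most
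$$
\Lambda:=n_0+2JL\lceil4S^3A^2/\theta\rceil=O\big(S^8A^2\epsilon^{-4}\log(SA/\epsilon)\big)+O\big(S^8A^3\epsilon^{-1}\log(SA)\big).
$$
Given the past, each probe has at most $H$ actions on average. Hence $\mathbb E\tau\le H\Lambda$.

*Inequality (4).* BE halts at $x\ne s_0$ only if $z=x$ and a probe of line 4 visits $x$. Each probe does so with conditional probability at most $h(x)$. Therefore $\mu(x)\le\mathbb P(z=x)\,\Lambda\,h(x)$.

Consider the policy that follows a maximizer for $h(x)$ until it meets $x$, and then switches to $\pi$. It shows that $h(x)\,d^\pi_x(s)\le m(s)$. It follows that
$$
d^\pi_\mu(s)=\sum_x\mu(x)\,d^\pi_x(s)\le m(s)+\Lambda\sum_{x\ne s_0}\mathbb P(z=x)\,m(s)\le(1+\Lambda)\,m(s). \qquad ∎
$$
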